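# A ZERO–ONE LAW FOR STRONG CONVERGENCE OF AN ANCHOR-FREE RELAXED TSENG METHOD WITH RANDOM STEP SIZES ON LINEAR SPLIT MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed Tseng method, without a viscosity term, for linear split monotone inclusion problems with fixed point constraints in real Hilbert spaces. The step size coupling the two spaces is $\gamma_n=\gamma+s_n$, where the $s_n$ are independent and centered, $|s_n|\le\sigma_n$, and $\gamma_n$ stays in the admissible range. All other parameters are constant. On each fixed problem the method converges strongly almost surely. We determine when one realization works for all problems at once. Suppose that $\sigma_n$ is nonincreasing and $n^{1/4}\sigma_n$ is nondecreasing. If $\sum(n\sigma_n)^{-4/3}=\infty$, almost every realization gives strong convergence on every linear problem. If the series converges and $\mathbb Es_n^2$ is comparable to $\sigma_n^2$, then for almost every realization there is a problem with two skew-adjoint operators on which the convergence is only weak. The critical size of the perturbation is thus $n^{-1/4}(\log n)^{3/4}$.

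*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 60H25.

*Keywords:* Split monotone inclusion problem, Tseng method, random step size, random products, strong convergence.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $T:H_1\to H_2$ be a bounded linear operator. Given closed convex sets in $H_1$ and $H_2$, the split feasibility problem of Censor and Elfving [7] asks for a point of the first set that $T$ maps into the second. Moudafi [13] replaced the sets by zero sets of monotone operators. His split monotone inclusion problem is to find $x\in H_1$ with
$$0\in(B+B_1)x,\qquad 0\in(A+A_1)Tx,\tag{1.1}$$
where $A,B$ are single-valued and $A_1,B_1$ are maximal monotone.

Moudafi's method needs $A$ and $B$ to be inverse strongly monotone. For a single inclusion, Tseng [19] removed this requirement by the step
$$y=J_\lambda^{A_1}(w-\lambda Aw),\qquad z=y+\lambda(Aw-Ay).\tag{1.2}$$
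Izuchukwu, Reich and Shehu [10] obtained weakly convergent methods for (1.1) with monotone and Lipschitz continuous $A$ and $B$. Mzimela et al. [14] added the constraints
$$S_ix=x,\qquad i=1,\dots,d,\tag{1.3}$$
with demimetric mappings $S_i$. They proposed a method built from two relaxed Tseng steps, coupled by a step size $\gamma_n$ that may be chosen freely in an interval. To obtain strong convergence they anchor the method by a viscosity term. The version without an anchor is their Algorithm 5.2.

For nonlinear problems, unanchored splitting methods can fail to converge in norm [6, 9]. For linear problems the known results are more favorable. The iterates of a linear averaged mapping converge strongly [2]. Bauschke and Gao [4] and Bartz, Bauschke and Gao [3] extended this to variable relaxation parameters, for a single mapping. Products of several orthogonal projections converge strongly when the order is quasi-periodic [16], although some orders fail [11]. Melo, da Cruz Neto and de Brito [12] found a set of orders of full measure that works for all choices of the subspaces (see also [17]).

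**Remark 1.1.** The operators in the method of [14] neither commute nor are self-adjoint, and $\gamma_n$ is left to the user. Does a typical choice of $\{\gamma_n\}$ make the anchor unnecessary on linear problems? If not, how much random variation of $\gamma_n$ can be tolerated?

In this paper we answer these questions for $\gamma_n=\gamma+s_n$, with independent centered $s_n$ satisfying $|s_n|\le\sigma_n$ and with the other parameters constant. The answer depends on the order of the quantifiers. On each fixed linear problem, the convergence is strong almost surely (Theorem 4.2). Whether one realization serves all linear problems is decided by the series
$$\sum_{n=1}^\infty (n\sigma_n)^{-4/3},\tag{1.4}$$
provided that $\sigma_n$ is nonincreasing and $n^{1/4}\sigma_n$ is nondecreasing.

If (1.4) diverges, almost every realization serves all of them (Theorem 4.5). If it converges and $\mathbb Es_n^2\ge v\sigma_n^2$ for some $v>0$, almost every realization fails on some problem, which depends on the realization (Theorem 5.1). In particular, almost every nonconstant i.i.d. choice fails. It also follows that the full-measure theorem for projections does not extend to linear firmly nonexpansive mappings.

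The positive result rests on an estimate for the logarithm of $I+\sum x_n\otimes x_n$. Commutator estimates with a logarithm of this kind are used to bound entanglement rates [5, 20]. We combine ours with the thresholding of Haar coefficients, as in [8]. The counterexample borrows the finite clocks of [15] and the correlation-matrix rule for storing sequences in [1].

Section 2 collects the tools and Section 3 states the algorithm. Section 4 proves the convergence results and Section 5 constructs the counterexample. Special cases are given in Section 6, and Section 7 concludes the paper.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $F(S)$ for the fixed point set of $S$, and $J_\lambda^{A_1}=(I+\lambda A_1)^{-1}$. The operator $z\mapsto\langle z,x\rangle x$ is denoted by $x\otimes x$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

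**Definition 2.1.** Let $\rho<1$. A mapping $S$ with $F(S)\ne\emptyset$ is *$\rho$-demimetric* if
$$\langle x-p,x-Sx\rangle\ge\tfrac{1-\rho}{2}\|x-Sx\|^2$$
for all $x$ and all $p\in F(S)$.

**Lemma 2.2** ([19]). *Let $A$ be monotone and $L$-Lipschitz continuous, let $A_1$ be maximal monotone, and let $0\in(A+A_1)p$. Then the points in (1.2) satisfy*
$$\|z-p\|^2\le\|w-p\|^2-(1-\lambda^2L^2)\|w-y\|^2.$$

In the next two lemmas, $\xi_1,\xi_2,\dots$ are independent centered real random variables with $|\xi_t|\le1$, and all sums are finite.

**Lemma 2.3** ([18, Theorem 1.3]). *Let $Y_t$ be fixed skew-Hermitian $m\times m$ matrices with $\|\sum Y_t^*Y_t\|\le\mu^2$. Then, for $r>0$,*
$$\mathbb P\Big(\Big\|\sum\xi_tY_t\Big\|\ge r\mu\Big)\le2me^{-r^2/8}.$$

**Lemma 2.4.** *For fixed vectors $v_{tu}$ in a Hilbert space,*
$$\mathbb E\Big\|\sum_{t,u}(\xi_t\xi_u-\mathbb E\xi_t\xi_u)v_{tu}\Big\|^2\le2\sum_{t,u}\|v_{tu}\|^2.$$

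*Proof.* The variables $\xi_t\xi_u-\mathbb E\xi_t\xi_u$, indexed by unordered pairs, are orthogonal and have variance at most one. □

**Lemma 2.5.** *Let $x_k,\dots,x_{N-1}$ be vectors in a real Hilbert space and let $W$ be bounded and skew-adjoint. Put*
$$G=\sum_n x_n\otimes x_n,\quad X=\log(I+G),\quad h_n=\langle Xx_n,Wx_n\rangle,\quad \omega^2=\sum_n\|Wx_n\|^2.$$
*For real numbers $c_n$, put $\Lambda^2=\sum c_n^2\|x_n\|^2$. Then:*

(a) *$\sum h_n=0$.*

(b) *$|\sum c_nh_n|\le2\omega\Lambda$.*

(c) *If $\sum c_n=0$ and all partial sums of $\{c_n\}$ have modulus at most $b$, then for every $r>0$,*
$$\Big|\sum c_nh_n\Big|\le2e^{-r/4}\omega\Lambda+rb\,\omega\Big(\sum_{k<n<N}\|x_n-x_{n-1}\|^2\Big)^{1/2}.$$

*Proof.* Let $\{f_i\}$ be an orthonormal basis of the span of the $x_n$ with $Gf_i=p_if_i$, $p_i>0$. Write $x_n=\sum_i\sqrt{p_i}\,u_{ni}f_i$. The columns of the matrix $(u_{ni})$ are orthonormal. Put $W_{ij}=\langle f_i,Wf_j\rangle$ and
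$$Z_{ij}=\tfrac12\big(\log(1+p_i)-\log(1+p_j)\big)W_{ij}.$$
Then $Z$ is symmetric and $h_n=\langle Zx_n,x_n\rangle$. Hence $\sum h_n=\sum p_iZ_{ii}=0$, which is (a).

The matrix $\Sigma_{ij}=\sum_nc_nu_{ni}u_{nj}$ is symmetric. Bessel's inequality gives
$$\sum_{i,j}p_jW_{ij}^2\le\omega^2,\qquad \sum_{i,j}p_j\Sigma_{ij}^2\le\sum_{j,n}p_jc_n^2u_{nj}^2=\Lambda^2.\tag{2.1}$$

Fix $r\ge0$. Write $Z=Z'+Z''$, where $Z'$ retains the entries with $|\log(1+p_i)-\log(1+p_j)|\le r$. For any other entry, $y=|\log(p_i/p_j)|$ exceeds $r$. Since $ye^{-y/4}\le2$, we get
$$|Z''_{ij}|\sqrt{p_ip_j}\le\tfrac12ye^{-y/2}\max\{p_i,p_j\}|W_{ij}|\le e^{-r/4}(p_i+p_j)|W_{ij}|.$$
By symmetry, the Cauchy–Schwarz inequality and (2.1),
$$\Big|\sum_nc_n\langle Z''x_n,x_n\rangle\Big|=\Big|\sum_{i,j}Z''_{ij}\sqrt{p_ip_j}\,\Sigma_{ij}\Big|\le2e^{-r/4}\omega\Lambda.$$
For $r=0$ we have $Z'=0$, and (b) follows.

For (c), note that $\sum_n\|Z'x_n\|^2=\sum_jp_j\|Z'f_j\|^2\le r^2\omega^2/4$. Summation by parts yields
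$$\Big|\sum_nc_n\langle Z'x_n,x_n\rangle\Big|\le b\sum_{k<n<N}\big|\langle Z'(x_n+x_{n-1}),x_n-x_{n-1}\rangle\big|.$$
The Cauchy–Schwarz inequality now gives the second term in (c). □

## 3. The algorithm

We fix once and for all $\lambda,\nu>0$, $\beta,\zeta,\eta\in(0,1]$, $\rho<1$, $\psi\in(0,1-\rho)$ and $\epsilon\in(0,\frac12)$.

**Assumption 3.1.**

**Condition A.**

1. $T:H_1\to H_2$ is linear and $\|T\|\le1$.
2. $A:H_2\to H_2$ and $B:H_1\to H_1$ are bounded, linear and monotone, with $\lambda\|A\|<1$ and $\nu\|B\|<1$.
3. $A_1:H_2\to2^{H_2}$ and $B_1:H_1\to2^{H_1}$ are maximal monotone and have linear graphs.
4. $S_1,\dots,S_d:H_1\to H_1$ are linear and $\rho$-demimetric.

**Condition B.** $\gamma_n=\gamma+s_n\in[\epsilon,1-\epsilon]$, where the $s_n$ are independent, $\mathbb Es_n=0$ and $|s_n|\le\sigma_n$.

**Condition C.** $0<\sigma_n\le1$, the sequence $\{\sigma_n\}$ is nonincreasing, and $\{n^{1/4}\sigma_n\}$ is nondecreasing.

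We call data satisfying Condition A a *linear problem*. The solution set $\Gamma$ of (1.1) and (1.3) is then a closed subspace, and $P_\Gamma$ denotes the projection onto it.

**Algorithm 3.2.** **Initialization Step:** Choose $x_1\in H_1$.

**Step 1:** Compute
$$y_n=J_\lambda^{A_1}(Tx_n-\lambda ATx_n),\qquad z_n=(1-\beta)Tx_n+\beta y_n+\beta\lambda(ATx_n-Ay_n).$$

**Step 2:** Compute
$$v_n=x_n+\gamma_nT^*(z_n-Tx_n).$$

**Step 3:** Compute
$$u_n=J_\nu^{B_1}(v_n-\nu Bv_n),\qquad t_n=(1-\zeta)v_n+\zeta u_n+\zeta\nu(Bv_n-Bu_n).$$

**Step 4:** Compute
$$x_{n+1}=(1-\eta)x_n+\frac{\eta}{d}\sum_{i=1}^d\big((1-\psi)t_n+\psi S_it_n\big).$$

**Remark 3.3.**

1. This is Algorithm 5.2 of [14] without inertia. The safeguarded inertial term is discussed in Section 6.3.
2. Since $\|T\|\le1$, the interval allowed for $\gamma_n$ in [14] contains $[\epsilon,1-\epsilon]$. The self-adaptive rules of [14], with parameters $\mu,\delta\in(0,1)$, leave $\lambda$ and $\nu$ unchanged when $\lambda\|A\|\le\mu$ and $\nu\|B\|\le\delta$.
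3. The sequence $\{x_n\}$ depends on $\beta$ and $\gamma_n$ only through their product. The randomness may therefore equally be placed in the relaxation parameter.

## 4. Convergence analysis

Let $F_A$ be the linear map $w\mapsto w-z$ defined by (1.2). Define $F_B$ in the same way from $B$, $B_1$ and $\nu$. Put
$$R_1=\beta T^*F_AT,\qquad R_2=\zeta F_B,\qquad R_3=\psi\Big(I-\frac1d\sum_iS_i\Big).$$
Then $x_{n+1}=M(\gamma_n)x_n$, where
$$M(t)=(1-\eta)I+\eta(I-R_3)(I-R_2)(I-tR_1).$$
With $V=I-M(\gamma)$ and $Q=\eta(I-R_3)(I-R_2)R_1$, this reads
$$x_{n+1}-x_n=-(V+s_nQ)x_n.\tag{4.1}$$
Finally, let $D=\frac12\sum_i(R_i+R_i^*)$ and $|x|=\langle Dx,x\rangle^{1/2}$.

**Lemma 4.1.** *Under Condition A, $D$ is positive semidefinite and $\ker D=\Gamma$. For $t\in[\epsilon,1-\epsilon]$ and $R\in\{V,Q\}$,*
$$\|M(t)x\|^2\le\|x\|^2-c|x|^2,\tag{4.2}$$
$$\|Rx\|+\|R^*x\|\le C|x|,\qquad|\langle(R+R^*)x,z\rangle|\le C|x||z|.\tag{4.3}$$
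*For every sequence $\{\gamma_n\}\subset[\epsilon,1-\epsilon]$, we have $\sum|x_n|^2\le C\|x_1\|^2$ and $x_n\rightharpoonup P_\Gamma x_1$.*

*Proof.* In (1.2) we have $F_Aw=(I-\lambda A)(w-y)$. Thus $\ker F_A=(A+A_1)^{-1}(0)$. Lemma 2.2 with $p=0$ gives
$$(1+c)\|F_Aw\|^2\le2\langle F_Aw,w\rangle.$$
The same holds for $F_B$. Together with Definition 2.1, these facts show that $\ker D=\Gamma$ and that, for some $\kappa<1$,
$$\|R_ix\|^2\le2\kappa\langle R_ix,x\rangle,\qquad i=1,2,3.\tag{4.4}$$
Consequently $\|x-tR_ix\|^2\le\|x\|^2-2t(1-\kappa)\langle R_ix,x\rangle$ for $t\in[0,1]$.

Put $x'=(I-tR_1)x$ and $x''=(I-R_2)x'$. By convexity of the squared norm, $\|M(t)x\|^2\le\|x\|^2-c\,e$, where
$$e=\langle R_1x,x\rangle+\langle R_2x',x'\rangle+\langle R_3x'',x''\rangle.$$
By (4.4), $\|x-x'\|^2+\|x-x''\|^2\le Ce$. Hence $|x|^2\le Ce$, which proves (4.2).

Since $\|I-R_i^*\|=\|I-R_i\|\le1$, we also have $\|R_i^*x\|^2\le2\langle R_ix,x\rangle$. Moreover $0\le R_i+R_i^*\le2D$. So each $R_i$ satisfies (4.3). A product $R$ of two or more of the $R_i$ then satisfies
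$$|\langle Rx,z\rangle|\le C|x||z|,\tag{4.5}$$
and hence (4.3). The operators $V$ and $Q$ are linear combinations of the $R_i$ and of such products.

By (4.3), $V$, $Q$ and their adjoints vanish on $\Gamma$. Thus $x_n-P_\Gamma x_1$ is the sequence generated from $x_1-P_\Gamma x_1$, and it stays in $\Gamma^\perp$. By (4.2) it is bounded and $\sum|x_n|^2\le C\|x_1\|^2$. Hence $Dx_n\to0$, and the weak convergence follows. □

In view of the last paragraph, we assume that $x_1\in\Gamma^\perp$ in the proofs of this section. Then $\{\|x_n\|\}$ is nonincreasing, and strong convergence means that its limit is zero.

**Theorem 4.2.** *Fix a linear problem and a point $x_1$. Under Condition B, $x_n\to P_\Gamma x_1$ strongly almost surely.*

*Proof.* Let $M=M(\gamma)$. This is a contraction with $F(M)=\Gamma$, so the range of $V=I-M$ is dense in $\Gamma^\perp$. Also $\|M^nVy\|\le C|M^ny|\to0$ for every $y$. Hence $M^ny\to0$ for $y\in\Gamma^\perp$, as in [2]. By (4.1),
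$$x_n=M^{n-k}x_k-\sum_{t=k}^{n-1}s_tM^{n-1-t}Qx_t.$$
Since $x_t$ depends only on $s_1,\dots,s_{t-1}$, the terms on the right are orthogonal in $L^2$. Therefore
$$\limsup_{n\to\infty}\mathbb E\|x_n\|^2\le C\,\mathbb E\sum_{t\ge k}|x_t|^2.$$
The right side tends to zero as $k\to\infty$. Since $\{\|x_n\|\}$ is monotone, its limit is zero almost surely. □

We now look for a null set that does not depend on the problem. Under Condition C, put
$$\tau_j=2^j,\quad I_j=\{\tau_j,\dots,\tau_{j+1}-1\},\quad\bar\sigma_j=\sigma_{\tau_j},\quad g_j=(\bar\sigma_j^4\tau_j)^{1/3}.$$
Then $\sigma_n\asymp\bar\sigma_j$ on $I_j$, and
$$g_j\le g_{j+1}\le2^{1/3}g_j,\qquad g_0\le g_j\le\tau_j^{1/3}.$$
The series (1.4) converges if and only if $\sum1/g_j$ does.

Let $w_j$ be the largest power of two not exceeding $\max\{1,(\tau_jg_j)^{1/2}\}$. Divide $I_j$ into consecutive intervals of length $w_j$, called *cells*. We have
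$$c\tau_j^{1/2}\le w_j\le\tau_j^{2/3},\qquad\bar\sigma_j^2\tau_j/w_j\asymp g_j,\qquad\bar\sigma_j\sqrt{w_j}\asymp g_j.\tag{4.6}$$

The next lemma is deterministic. In it, $W=\frac12(Q-Q^*)$.

**Lemma 4.3.** *Let $\{\gamma_n\}\subset[\epsilon,1-\epsilon]$, let $x_1\in\Gamma^\perp$, and suppose that $\|x_n\|\to1$. For every large $j$, with $k=2^j$, there is a cell $\{N-w_{12j},\dots,N-1\}\subset I_{12j}$ such that the numbers $h_n$ of Lemma 2.5, formed from $x_k,\dots,x_{N-1}$, satisfy*
$$\Big|\sum_{n=k}^{N-1}s_nh_n\Big|\ge\frac j4.$$

*Proof.* Put $\Delta_n=x_{n+1}-x_n$ and $\mathcal E=\sum_{k\le n<k^{13}}|x_n|^2$. Then $\mathcal E\to0$ as $j\to\infty$, and $\|\Delta_n\|\le C|x_n|$.

By (4.6), $I_{12j}$ contains at least $k^4$ cells, each of length at least $k^4$. Choose one on which $\sum\|\Delta_n\|^2\le C\mathcal E/k^4$. This determines $N$, $G$ and $X$, and we have $\|X\|\le Cj$.

*A lower bound at time $N$.* The $k^4$ iterates preceding $x_N$ lie within $C\mathcal E^{1/2}$ of $x_N$, and so does their mean $\bar x$. By convexity, $G\ge k^4\,\bar x\otimes\bar x$. Since the logarithm is operator monotone,
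$$\langle Xx_N,x_N\rangle\ge\log(1+k^4\|\bar x\|^2)\frac{\langle x_N,\bar x\rangle^2}{\|\bar x\|^2}=(4-o(1))\log k.\tag{4.7}$$

*An upper bound at time $k$.* Let $E$ be the spectral projection of $D$ for $[0,k^{-3}]$. By (4.3),
$$\|EV\|+\|EQ\|=\|V^*E\|+\|Q^*E\|\le Ck^{-3/2}.$$
Since $x_1\perp\ker D$, it follows from (4.1) that $\|Ex_k\|\le\|Ex_1\|+Ck^{-1/2}\to0$.

Put $x'=(I-E)x_k$. Then $x'=D^{1/2}y$ for some $y$ with $\|y\|^2\le k^3\|x'\|^2$. For large $j$,
$$\langle Gx',x'\rangle=\sum_n\langle D^{1/2}x_n,y\rangle^2\le\mathcal E\|y\|^2\le k^3\|x'\|^2.$$
Jensen's inequality gives $\langle Xx',x'\rangle\le\|x'\|^2\log(1+k^3)$. As $\|X\|\le Cj$ and $Ex_k\to0$, we obtain
$$\langle Xx_k,x_k\rangle\le(3+o(1))\log k.\tag{4.8}$$

*The increment.* By (4.1),
$$\langle Xx_N,x_N\rangle-\langle Xx_k,x_k\rangle=-2\sum_n\langle Xx_n,(V+s_nQ)x_n\rangle+\sum_n\langle X\Delta_n,\Delta_n\rangle.$$
The last sum is at most $Cj\mathcal E$. In the eigenbasis of $G$,
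$$\sum_n|Xx_n|^2=\sum_ip_i\log^2(1+p_i)|f_i|^2\le\|X\|^2\mathcal E.\tag{4.9}$$
By (4.3) and (4.9), the symmetric parts of $V$ and $Q$ also contribute at most $Cj\mathcal E$. The skew part of $V$ contributes zero, by Lemma 2.5(a).

The increment therefore equals $-2\sum s_nh_n+o(j)$. By (4.7) and (4.8) it is at least $(1-o(1))j\log2$. This proves the lemma. □

**Lemma 4.4.** *Under Conditions B and C, we can write $s_n=\sum_{q\ge0}s_n^{(q)}$, with finitely many nonzero terms on each $I_j$, so that:*

(i) *$s^{(0)}$ on $I_j$ depends only on $s$ on $I_j$, and $\mathbb E\sum_{n\in I_j}(s_n^{(0)})^2\le Cg_j$.*

(ii) *For $q\ge1$, $\sum_{n\in I_j}(s_n^{(q)})^2\le C2^{3q/2}g_j$.*

(iii) *For $q\ge1$, $s^{(q)}$ sums to zero over each cell of $I_j$, and its partial sums there are at most $C2^{-q/4}g_j$ in modulus.*

*The constant $C$ depends only on $\sigma_1$.*

*Proof.* Expand $s$ in the orthonormal Haar basis of each cell. For $q\ge1$, the Haar functions of level $q$ are supported on dyadic intervals $J$ of length $2^{1-q}w_j\ge2$, where they take the values $\pm|J|^{-1/2}$. There are $2^{q-1}\tau_j/w_j$ of them in $I_j$. Denote their coefficients by $c_J$.

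Let $s^{(q)}$ be the sum of the terms of level $q$ with $|c_J|\le2^{q/4}\bar\sigma_j$. Let $s^{(0)}$ consist of all remaining terms, including the cell averages. The partial sums of one term are at most $|c_J||J|^{1/2}$. Hence (ii) and (iii) follow from (4.6).

The coefficient of the constant function on a cell has second moment at most $\bar\sigma_j^2$. Lemma 2.3 with $m=1$ gives
$$\mathbb E\big[c_J^2;\,|c_J|>r\bar\sigma_j\big]\le C\bar\sigma_j^2e^{-r^2/16}.$$
Thus the expectation in (i) is at most
$$C\,\frac{\bar\sigma_j^2\tau_j}{w_j}\Big(1+\sum_{q\ge1}2^q\exp(-2^{q/2}/16)\Big)\le Cg_j.\qquad\square$$

**Theorem 4.5.** *Suppose that Conditions B and C hold and that $\sum(n\sigma_n)^{-4/3}=\infty$. Then almost every realization of $\{\gamma_n\}$ has the following property: for every linear problem and every $x_1$, Algorithm 3.2 converges strongly to $P_\Gamma x_1$.*

*Proof.* For $i\ge1$, put $j=13^i$ and $\mathcal W_i=\{n:2^j\le n<2^{13j}\}$. These sets are disjoint. By Lemma 4.4(i) and Markov's inequality, there is $C_1$ such that the independent events
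$$\mathcal A_i=\Big\{\sum_{n\in\mathcal W_i}(s_n^{(0)})^2\le C_1\,j\,g_{13j}\Big\}$$
have probability at least $1/2$.

Put $b_i=13^i/g_{13^{i+1}}$. Cauchy's condensation test gives $\sum b_i=\infty$. Hence
$$\mathbb E\exp\Big(-\sum_ib_i1_{\mathcal A_i}\Big)\le\prod_i\Big(1-\frac{1-e^{-b_i}}2\Big)=0.$$
So, almost surely,
$$\sum_ib_i1_{\mathcal A_i}=\infty.\tag{4.10}$$
This event involves only $\{s_n\}$. Fix a realization in it.

Suppose that strong convergence fails for some linear problem and some $x_1\in\Gamma^\perp$. After scaling, $\|x_n\|\to1$. Put $\mathcal E_i=\sum_{n\in\mathcal W_i}|x_n|^2$. Take a large $i$ for which $\mathcal A_i$ occurs, and apply Lemma 4.3 with $j=13^i$.

The interval $\{k,\dots,N-1\}$ is a union of cells contained in $\mathcal W_i$. On it, both $\sum\|Wx_n\|^2$ and $\sum\|x_{n+1}-x_n\|^2$ are at most $C\mathcal E_i$. Apply Lemma 2.5(b) to $s^{(0)}$, and Lemma 2.5(c) with $r=4q$ to $s^{(q)}$ for $q\ge1$. With $y=g_{13j}\mathcal E_i$, Lemma 4.4 gives
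$$\frac j4\le C\sqrt{jy}+C\sum_{q\ge1}\Big(e^{-q}2^{3q/4}\sqrt{jy}+q2^{-q/4}y\Big)\le C\big(\sqrt{jy}+y\big).$$
Thus $y\ge cj$, that is, $\mathcal E_i\ge cb_i$. By (4.10), $\sum\mathcal E_i=\infty$. This contradicts Lemma 4.1. □

## 5. Failure of strong convergence

**Theorem 5.1.** *Suppose that Conditions B and C hold, that $\mathbb Es_n^2\ge v\sigma_n^2$ for some $v>0$, and that $\sum(n\sigma_n)^{-4/3}<\infty$. Then for almost every realization of $\{\gamma_n\}$ there is a linear problem with*
$$H_1=H_2=\ell_2,\quad T=S_i=I,\quad A_1=B_1=0,\quad A^*=-A,\quad B^*=-B,\quad\Gamma=\{0\},$$
*and a point $x_1$, such that $x_n\rightharpoonup0$ and $\inf\|x_n\|>0$. The norms of $A$ and $B$ can be taken arbitrarily small.*

The idea is to move the iterate through a sequence of orthogonal subspaces. In each subspace, its position records the time. One of the two operators reads this record and is correlated with the perturbation $s_n$, so that the perturbations add up to a rotation into the next subspace.

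*Proof.* Put
$$\tilde g_j=\min\{g_j,j^2\},\quad m_j=\big\lceil(\tau_j/\tilde g_j)^{1/2}\big\rceil,\quad\ell_j=m_j/\tau_j,\quad\mu_j=(\tau_jm_j\bar\sigma_j^2)^{-1/2}.$$
Consecutive terms of each of these sequences are comparable. Also $\sum1/\tilde g_j<\infty$. Using $\bar\sigma_j^2\tau_j^{1/2}=g_j^{3/2}$, we find
$$m_j\ge\tau_j^{1/2}/j,\qquad\mu_j\le\ell_j\le C\tau_j^{-1/2},\qquad\tau_j\ell_j^2\le C/\tilde g_j.\tag{5.1}$$
Fix a large integer $j_0$. The constants below do not depend on it.

*Step 1: The operators.* Let $H=\bigoplus_{j\ge j_0}E_j$, where $E_j=\mathbb C^{m_j}$. We write $(\cdot,\cdot)$ for the complex inner product. With its real part, $H$ is isometric to the real space $\ell_2$.

Let $K$ act on $E_j$ as the diagonal matrix with entries $2\pi\mathrm i\alpha/\tau_j$, $1\le\alpha\le m_j$. Then $K$ is skew-adjoint and injective, and $\|K|_{E_j}\|\le2\pi\ell_j$. Put
$$U=e^K,\qquad a_j=m_j^{-1/2}(1,\dots,1)\in E_j,\qquad a_j(n)=U^na_j.$$
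For an interval $J$ of at most $\tau_j$ integers, Parseval's identity gives
$$\sum_{n\in J}|(z,a_j(n))|^2\le\frac{\tau_j}{m_j}\|z\|^2.\tag{5.2}$$

For $n\in I_j$, define
$$\Omega_nz=(z,a_j(n))\,a_{j+1}(n)-(z,a_{j+1}(n))\,a_j(n),$$
$$Y_n=\frac{\pi\sigma_n}{2\tau_j\mathbb Es_n^2}\,\Omega_n,\qquad\xi_n=\frac{s_n}{\sigma_n}.$$
Put $L_j=\sum_{n\in I_j}\xi_nY_n$ and $L=\sum_{j\ge j_0}L_j$. The operator $L_j$ is skew-adjoint and acts on $E_j\oplus E_{j+1}$. On finitely supported vectors the sum defining $L$ is finite. By independence and (5.2),
$$\mathbb E[s_nL]=\frac{\pi}{2\tau_j}\Omega_n\quad(n\in I_j),\qquad\Big\|\sum_{n\in I_j}Y_n^*Y_n\Big\|\le C\mu_j^2.\tag{5.3}$$

Let $\mathcal G$ be the event that $\|L_j\|\le j\mu_j$ for all $j\ge j_0$. By Lemma 2.3, its complement has probability at most $\sum_{j\ge j_0}Cm_je^{-cj^2}$, which tends to zero as $j_0\to\infty$. On $\mathcal G$, define $A$ and $B$ by
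$$\eta\beta\lambda A=-L,\qquad\eta\zeta\nu B=\gamma L-K.$$
These operators are bounded and skew-adjoint, and their norms tend to zero uniformly on $\mathcal G$ as $j_0\to\infty$. For large $j_0$, Condition A holds and every $M(\gamma_n)$ is an invertible contraction. Moreover $\Gamma=\ker A\cap\ker B\subset\ker K=\{0\}$.

*Step 2: Terms of higher order.* Here
$$R_1=\beta(\lambda A-\lambda^2A^2),\qquad R_2=\zeta(\nu B-\nu^2B^2),\qquad R_3=0.$$
So $M(\gamma_n)$ is $I+K+s_nL$ plus products of two, three or four factors from $\{K,L\}$ with bounded coefficients. Write
$$M(\gamma_n)=U+s_nUL+\Theta_n.$$
Besides those products, $\Theta_n$ contains $I+K-U$ and $s_n(I-U)L$. The operator $K$ preserves each $E_j$, and $L$ couples only adjacent ones. Hence, on $\mathcal G$ and for $z\in E_{j-1}\oplus\dots\oplus E_{j+2}$,
$$\|Lz\|\le Cj\mu_j\|z\|,\qquad\|\Theta_nz\|\le Cj^2\ell_j^2\|z\|.\tag{5.4}$$

For a nonrandom unit vector $z\in E_j\oplus E_{j+1}$, the factor $j^2$ can be removed in expectation. Indeed, (5.3) gives $\mathbb E\|Lz\|^2\le C\mu_j^2$ and $\mathbb E\|LKz\|^2\le C\mu_j^2\ell_j^2$. Also,
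$$L^2z=\sum_{t,u}(\xi_t\xi_u-\mathbb E\xi_t\xi_u)Y_tY_uz-\sum_t(\mathbb E\xi_t^2)Y_t^*Y_tz.$$
Thus $\mathbb E\|L^2z\|\le C\mu_j^2$, by Lemma 2.4 and (5.3). On $\mathcal G$, products of three or four factors contribute at most $Cj^3\ell_j^3\le C\ell_j^2$. Therefore
$$\mathbb E\big[1_{\mathcal G}\|\Theta_nz\|\big]\le C\ell_j^2.\tag{5.5}$$

*Step 3: An approximate orbit.* For $\tau_j\le n\le\tau_{j+1}$, put $\vartheta_n=\frac\pi2(n-\tau_j)/\tau_j$ and
$$\phi_n=\cos\vartheta_n\,a_j+\sin\vartheta_n\,a_{j+1},\qquad\phi_n'=-\sin\vartheta_n\,a_j+\cos\vartheta_n\,a_{j+1}.$$
Then $\phi_{\tau_j}=a_j$ and $\phi_{\tau_{j+1}}=a_{j+1}$. For $n\in I_j$ we have $\Omega_nU^n\phi_n=U^n\phi_n'$.

Divide $I_j$ into $2^{\lfloor j/4\rfloor}$ equal intervals. For one of them, $J=\{n',\dots,n''-1\}$, and for $n'\le n\le n''$, define
$$\chi_n=\sum_{t=n'}^{n-1}\Big(s_tU^{-t}LU^t\phi_t-\frac{\pi}{2\tau_j}\phi_t'\Big),\qquad\hat x_n=U^n(\phi_n+\chi_n).$$
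By (5.3), each term of $\chi_n$ has mean zero. Lemma 2.4, applied to the vectors $v_{tu}=\sigma_tU^{-t}Y_uU^t\phi_t$, and (5.1) give
$$\mathbb E\|\chi_n\|^2\le C|J|\bar\sigma_j^2\mu_j^2=\frac{C|J|}{\tau_jm_j}\le Cj\tau_j^{-3/4}.\tag{5.6}$$

For $n\in J$, direct substitution shows that $e_n=M(\gamma_n)\hat x_n-\hat x_{n+1}$ equals
$$U^{n+1}\Big(\phi_n+\frac\pi{2\tau_j}\phi_n'-\phi_{n+1}\Big)+s_nULU^n\chi_n+\Theta_nU^n\phi_n+\Theta_nU^n\chi_n.$$
We sum the norms of these four terms over $n\in I_j$ and take expectations on $\mathcal G$. By (5.1) and (5.4)–(5.6), the four contributions are at most, respectively,
$$C\tau_j^{-1},\qquad Cj^2\tau_j^{-1/8},\qquad C/\tilde g_j,\qquad Cj^{5/2}\tau_j^{-3/8}.$$
By (5.6), the sum of $\mathbb E\|\chi_{n''}\|$ over the intervals $J\subset I_j$ is at most $Cj^{1/2}\tau_j^{-1/8}$.

Let $\mathcal R$ be the sum of all the $\|e_n\|$ and all the $\|\chi_{n''}\|$, over all $j\ge j_0$. We have shown that
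$$\mathbb E[1_{\mathcal G}\mathcal R]\le C\sum_{j\ge j_0}\big(1/\tilde g_j+j^3\tau_j^{-1/8}\big).$$
Hence the event $\mathcal G\cap\{\mathcal R\le1/2\}$ has probability tending to one as $j_0\to\infty$.

*Step 4: The true orbit.* On this event, use invertibility to choose $x_1$ so that $x_{\tau_{j_0}}=a_{j_0}(\tau_{j_0})$. Since the $M(\gamma_n)$ are contractions and $\chi_{n'}=0$, on each interval $J$ we have
$$\|x_{n''}-U^{n''}\phi_{n''}\|\le\|x_{n'}-U^{n'}\phi_{n'}\|+\|\chi_{n''}\|+\sum_{n\in J}\|e_n\|.$$
Consequently,
$$\|x_{\tau_j}-a_j(\tau_j)\|\le\tfrac12\qquad(j\ge j_0).\tag{5.7}$$
The norms $\|x_n\|$ are nonincreasing, so they are all at least $1/2$. On the other hand, $x_n\rightharpoonup0$ by Lemma 4.1. Almost surely the event occurs for arbitrarily large $j_0$, and the theorem follows. □

## 6. Special cases

### 6.1. Identically distributed perturbations

Call a sequence $\{\gamma_n\}$ *universal* if Algorithm 3.2 converges strongly for every linear problem and every starting point.

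**Corollary 6.1.** *Let $\gamma_n=\gamma+\sigma_n\xi_n\in[\epsilon,1-\epsilon]$, where the $\xi_n$ are i.i.d., centered and nonconstant, $|\xi_n|\le1$ and $\sigma_n\le1$.*

(a) *If $\sigma_n=cn^{-p}$ with $p\ge0$, then $\{\gamma_n\}$ is almost surely universal for $p\ge1/4$, and almost surely not universal for $p<1/4$.*

(b) *If $\sigma_n=cn^{-1/4}\log^q(n+n_0)$ with $q\ge0$ and $n_0\ge e^{4q}$, then $\{\gamma_n\}$ is almost surely universal for $q\le3/4$, and almost surely not universal for $q>3/4$.*

*Proof.* Apply Theorems 4.5 and 5.1. For $p>1/4$, use the larger bound $cn^{-1/4}$ in Condition B. □

The next consequence should be compared with the full-measure theorem for orthogonal projections in [12].

**Corollary 6.2.** *For almost every sequence $\{i_n\}\in\{0,1\}^{\mathbb N}$, with respect to the uniform Bernoulli measure, there are linear firmly nonexpansive mappings $M_0,M_1$ on $\ell_2$ with $F(M_0)=F(M_1)=\{0\}$, and a point $x$, such that $M_{i_n}\cdots M_{i_1}x$ does not converge strongly.*

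*Proof.* Apply Theorem 5.1 with $\eta=1/2$, $\epsilon=1/4$ and $\gamma_n=1/4+i_n/2$. Take $M_0=M(1/4)$ and $M_1=M(3/4)$. Each is the mean of $I$ and a contraction, and its fixed point set is $\Gamma$ by (4.2). □

### 6.2. Split convex minimization problems

Suppose that the inclusion in $H_2$ comes from minimizing a sum of convex quadratic forms. Then $A$ and $J_\lambda^{A_1}$ are self-adjoint, and no restriction on the variation of $\gamma_n$ is needed.

**Corollary 6.3.** *If $A$ and $J_\lambda^{A_1}$ are self-adjoint in a linear problem, then Algorithm 3.2 converges strongly for every sequence $\{\gamma_n\}\subset[\epsilon,1-\epsilon]$.*

*Proof.* The operator $F_A=(I-\lambda A)-(I-\lambda A)J_\lambda^{A_1}(I-\lambda A)$ is self-adjoint, and so is $R_1$. Hence $W$ satisfies (4.5). If strong convergence fails, normalize and apply Lemma 4.3 with $\gamma=1/2$ and $\sigma_n=1$. By (4.9), $|\sum s_nh_n|\le Cj\mathcal E=o(j)$, a contradiction. □

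### 6.3. The inertial term

Theorems 4.5 and 5.1 extend to the safeguarded inertia of [14] when the safeguard is summable. Suppose that Steps 1 and 2 use, in place of $x_n$, a point $w_n$ with $\|w_n-x_n\|\le\epsilon_n$ and $\sum\epsilon_n<\infty$. Since all the linear maps involved are contractions, the resulting sequence stays within $\sum_{n\ge k}\epsilon_n$ of the unperturbed orbit started from $x_k$ at time $k$.

The proof of Theorem 4.5 applies to orbits started at any time. Under its hypotheses, the inertial sequence is therefore Cauchy and converges to a point of $\Gamma$.

In Theorem 5.1, (5.7) gives $\|x_{\tau_{j+1}}-x_{\tau_j}\|\ge\sqrt2-1$. After $x_1$ is multiplied by a large constant, the inertial sequence is not Cauchy.

## 7. Conclusion

We have studied the anchor-free relaxed Tseng method on linear problems, with an independently perturbed coupling step size and constant remaining parameters. It converges strongly almost surely on each problem. For regular, nondegenerate perturbations of size $\sigma_n$, a realization almost surely works for all problems if $\sum(n\sigma_n)^{-4/3}$ diverges, and almost surely fails for some problem if the series converges. In particular, for a typical i.i.d. choice of step sizes, a strong convergence theorem needs an anchor or some other device even when all the data are linear. Dependent perturbations, and step sizes computed from the iterates, are not covered by Theorems 4.2, 4.5 and 5.1.
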